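\documentclass[12pt]{article}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Test}{\mbox{\textsc{Test}}}
\newenvironment{proof}{\par\noindent\emph{Proof.}\ }{\hfill$\Box$\par\medskip}

\title{Sparse Online Classification Using Cube-Root Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative updates learn a sparse classifier with constant margin over $n$ features after $O(\log n)$ mistakes, but they store a number for every feature. We determine how much of this memory is needed when the examples may depend on earlier predictions. The answer is $n^{1/3\pm o(1)}$ bits. For every $s$ between $n^{1/3}$ and $n$, we give a randomized method that uses about $s$ bits and makes about $n/s$ mistakes, plus four times the best hinge loss in the $\ell_1$ ball. Below $n^{1/3}$ this tradeoff breaks down. Any learner with $n^{1/3-\delta}$ bits can be held to the accuracy of a coin toss for $n^{\Omega(\delta/\gamma)}$ rounds, on data that a majority of $O(\gamma^{-3}\log n)$ features separates with margin $\gamma$. Hence a learner whose memory is polynomial in the size of the sparse model cannot have a polynomial mistake bound. For deterministic learners, nearly linear memory is necessary.
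\end{abstract}

\section{Introduction}

Many classifiers in use choose among an enormous number of features and must be retrained while they run. Fraud detection is a typical case. Each transaction is accepted or refused as it arrives, and its true status is reported afterwards. The people who produce the transactions see which ones were refused and change their behavior. Only a few features may be needed for a good rule, and one would like the learner to be about as small as that rule.

Sparsity is well understood as far as mistakes are concerned. If a predictor of unit $\ell_1$ norm separates the data with margin $\gamma$, multiplicative updates in the style of Winnow \cite{littlestone} make $O(\gamma^{-2}\log n)$ mistakes. Later work made the predictors themselves sparse. Langford et al.\ \cite{tg} truncate small weights, Xiao \cite{rda} regularizes dual averaging, and Xu, Gao, Xiao and Regan \cite{vrda} apply dual averaging only to misclassified examples and bound the mistakes by a hinge loss. A sparse predictor does not imply a small learner, however. Dual averaging obtains its sparse weights from a running sum of subgradients, and that sum is dense. Sketches can compress the state under additional conditions on the data \cite{tai}. This leaves the question of how much memory the problem itself requires.

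For independent examples, the known tradeoffs are polynomial. Shamir \cite{shamir} showed that a learner with $s$ bits needs on the order of $n/s$ examples to find one biased feature, and Steinhardt and Duchi \cite{sd} proved related bounds for sparse regression. There is also a line of work on competing with the best of $n$ experts \cite{swxz,pz,pr,wzz}. In particular, Peng and Rubinstein \cite{pr} showed that polylogarithmic memory gives sublinear regret against an oblivious adversary, while about $\sqrt n$ bits are necessary and sufficient against an adversary that sees which expert is chosen. That lower bound does not cover a classifier, which reveals one bit per round and may rely on the promise that a sparse rule is always right. Superpolynomial lower bounds are known for parities \cite{raz,krt}. They are also known for feasibility problems with dense solutions and very small margins \cite{blanchard,yb}.

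In this paper, we locate the memory threshold for sparse classification with a large margin. We give a method that stores $\tilde O(n^{1/3}\gamma^{-4})$ bits and makes $\tilde O(n^{2/3}\gamma^{-3})$ mistakes on separable data, together with a hinge loss bound for inseparable data (Theorem~\ref{thm:upper}). We then prove that the exponent $1/3$ is optimal (Theorem~\ref{thm:lower}). With $n^{1/3-\delta}$ bits, every learner errs on nearly half of $n^{\Omega(\delta/\gamma)}$ rounds, although the target can be written down in $O(\gamma^{-3}\log^2n)$ bits. The lower bound is unconditional and allows arbitrary hypotheses and unlimited computation. Its adversary is efficient and sees only the predictions. To our knowledge, it is the first superpolynomial tradeoff between memory and mistakes for sparse linear classifiers with a large margin.

The method samples features at random and keeps those that go on performing well, an idea used for experts in \cite{swxz,pz,pr}. An adversary who knew the sample could make exactly those features fail for a short time. We therefore conceal the sample with differential privacy, as proposed for streaming by Hassidim et al.\ \cite{hkmms} and for experts by Woodruff et al.\ \cite{wzz}. Those works protect many independent copies of an algorithm, whereas we protect the individual features of one shared sample. A sample of size $s$ stays concealed for about $s^2$ mistakes, and it takes about $n/s$ mistakes to scan all features. The two quantities meet at $s=n^{1/3}$.

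The lower bound discovers the learner's sample with the scores of a fingerprinting code \cite{tardos,su}. Such attacks were brought to streaming by Kaplan et al.\ \cite{kmns}. The new difficulty is that every example used in the attack must itself be classified correctly by the sparse target, and so gives away some of the target. We overcome this with a hierarchy of attacks, each supplying the margin for the one before it. Nested periods of this kind appear in Blanchard's lower bound for feasibility \cite{blanchard}.

\section{Online classification with bounded memory}
\label{sec:model}

There are $T$ rounds. In round $t$ an adversary chooses $x_t\in[-1,1]^n$ and $y_t\in\{+1,-1\}$, knowing the earlier predictions. The learner reads $x_t$, predicts $\hat y_t\in\{+1,-1\}$, and then receives $y_t$. We write $M$ for the number of rounds with $\hat y_t\ne y_t$. Feature values are fixed-point numbers with $O(\log n)$ bits.

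A learner has \emph{$s$ bits of memory} if its state between rounds lies in $\{0,1\}^s$. Within a round it may read the example freely and toss fresh coins, which the adversary does not see.

Fix $\gamma\in(0,1]$, with $1/\gamma$ an integer for convenience. The total hinge loss of a predictor $u$ with $\|u\|_1\le1$ is
\[
L(u)=\sum_{t=1}^T\max\Bigl\{0,\;1-\frac{y_t\,u^Tx_t}{\gamma}\Bigr\}.
\]
The data are \emph{separable with margin $\gamma$} if $L(u)=0$ for some such $u$. A \emph{majority of $k$ features} is a predictor with $k$ entries equal to $1/k$ and all others zero.

We use $\Lap(b)$ for the distribution with density $e^{-|v|/b}/(2b)$. Entropy, mutual information and the divergence $\KL$ are measured in nats. The notation $\tilde O$ hides powers of $\log(nT)$.

\section{The concealed sampling method}
\label{sec:method}

Append $-x$ to $x$, so that there are $2n$ signed features, and add a dummy feature $x_0=0$. The method has a failure probability $\beta\in(0,1)$ and an integer parameter $K$, where
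\[
\Lambda=\lceil\ln(25nT/\beta)\rceil,\qquad 1500\,\Lambda/\gamma^2\le K\le T .
\]
Its other parameters are
\begin{gather*}
b=16\sqrt{K\Lambda},\qquad q=\frac{8\Lambda}{\gamma K},\qquad \alpha=2b\Lambda+12nq,\\
\rho=\frac{20\alpha}{\gamma},\qquad C=\frac{161\alpha}{\gamma^2},\qquad \eta=\sqrt{2\Lambda/K}.
\end{gather*}

The method keeps two sets of features. The \emph{retained set} $P$ is handled by dual averaging with the entropy function, that is, by exponential weights. The \emph{sample} $S$ holds features on trial. Each of them has one vote and a credit, and leaves when its credit becomes negative.

Decisions about updating and sampling go through a noisy comparison. We store a threshold $\theta\sim\Lap(b/2)$. The call $\Test(f)$ draws a fresh $\nu\sim\Lap(b)$ and answers \emph{yes} if $f+\nu\ge\theta$, and \emph{no} otherwise. The threshold is redrawn after every yes.

\begin{algorithm}[t]
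\caption{The concealed sampling method (one epoch)}
\label{alg:epoch}
\begin{algorithmic}
\STATE \textbf{input:} the retained set $P$
\STATE \textbf{initialize:} $S\gets\emptyset$, and $d_i\gets0$ for $i\in P\cup\{0\}$
\FOR{stage $r=1,\ldots,K$}
  \IF{$\Test(|S|-C)$ answers no}
    \STATE toss a coin of bias $q$ for each of the $2n$ signed features
    \STATE add each $i\notin S$ whose coin is heads to $S$, with credit $c_i\gets0$
  \ENDIF
  \STATE let $w$ be the distribution on $P\cup\{0\}$ with $w_i\propto e^{\eta d_i}$
  \REPEAT
    \STATE read the next $x$ and set $F\gets\sum_{i\in S}x_i+\rho\,w^Tx$
    \IF{$\Test(2\alpha-|F|)$ answers yes}
      \STATE predict $+1$ and receive $y$
    \ELSE
      \STATE predict $\sign(F)$, receive $y$, and call $\Test(-yF)$
    \ENDIF
  \UNTIL{a test on the current example answers yes}
  \STATE $z^{(r)}\gets yx$
  \STATE $d_i\gets d_i+z_i^{(r)}$ for $i\in P$
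  \STATE $c_i\gets c_i+z_i^{(r)}-\gamma/4$ for $i\in S$; remove from $S$ every $i$ with $c_i<0$
\ENDFOR
\STATE \textbf{output:} $P\gets P\cup S$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:epoch} describes one \emph{epoch}, which consists of $K$ stages. Each stage ends with one \emph{update}. We call a stage \emph{open} if its first test answers no, and \emph{closed} otherwise. A \emph{cycle} starts from $P=\emptyset$ and runs $4/\gamma$ epochs. The method repeats cycles until the $T$ rounds are over.

Two conventions make the memory bound hold on every run. The threshold $\theta$ is stored to within $e^{-\Lambda}$. Also, the method gives up and predicts $+1$ thereafter if a Laplace variable exceeds $\alpha/2$ in absolute value, or if more than $\alpha$ coins are heads in one stage.

\section{Bound on the number of mistakes}
\label{sec:upper}

Call a run \emph{regular} if neither reason for giving up occurs. In a regular run, an answer yes implies $f\ge-\alpha$, and an answer no implies $f<\alpha$.

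Consider the tests on one example. If the first answers yes, then $|F|\le3\alpha$. If it answers no, then $|F|>\alpha$, and the second answers yes exactly when the prediction is wrong. So in a regular run,
\begin{equation}\label{eqn:updates}
\mbox{every mistake causes an update, and every update has } yF\le3\alpha .
\end{equation}
Moreover, the prediction can be recovered from the answers and the label. It is $+1$ after a yes, $y$ after (no, no), and $-y$ after (no, yes).

We analyze a \emph{reference process} in which $\theta$ is exact, the method never gives up, and the adversary is shown these recovered predictions. It agrees with the actual process if it is regular and the rounding of $\theta$ changes no answer.

For a completed epoch, let $Z_i=\sum_{r=1}^Kz_i^{(r)}$. Call a signed feature \emph{heavy} in that epoch if $Z_i\ge\gamma K/2$. We will show that a heavy feature is outside $P$ when the epoch begins and inside $P$ when it ends.

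\subsection{Analysis of the credits}

\begin{lemma}\label{lem:credit}
In a completed epoch of a regular run, no feature of the input set $P$ is heavy, and at most $\gamma K/8$ stages are closed.
\end{lemma}
\begin{proof}
Let $S_r$ be the sample used for prediction in stage $r$. At most $\alpha K$ admissions occur. Each admitted feature either leaves with credit at least $-5/4$ or finishes with nonnegative credit. Adding up the credits gives
\[
\sum_{r=1}^K\sum_{i\in S_r}z_i^{(r)}\ \ge\ \frac\gamma4\sum_{r=1}^K|S_r|-\frac54\alpha K .
\]
Let $Z^*=\max_{i\in P\cup\{0\}}Z_i\ge0$, and let $w^{(r)}$ be the weights in stage $r$. For rewards in $[-1,1]$, exponential weights has regret at most $\ln(|P|+1)/\eta+\eta K/2$ \cite[Theorem~2.2]{cbl}. Thus
\[
\sum_{r=1}^K (w^{(r)})^Tz^{(r)}\ge Z^*-\sqrt{2K\Lambda}.
\]
The lower bound on $K$ gives $\rho\sqrt{2K\Lambda}\le3\alpha K/4$. Summing (\ref{eqn:updates}) over the $K$ updates, we obtain
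\[
\frac\gamma4\sum_{r=1}^K|S_r|+\rho Z^*\le5\alpha K .
\]
It follows that $Z^*\le\gamma K/4$ and $\sum_r|S_r|\le20\alpha K/\gamma$. A closed stage has $|S_r|\ge C-\alpha\ge160\alpha/\gamma^2$, so there are at most $\gamma K/8$ closed stages.
\end{proof}

Call stage $r$ \emph{favorable} for $i$ if
\[
\sum_{v=r}^{r'}\bigl(z_i^{(v)}-\gamma/4\bigr)\ge0\qquad\mbox{for all } r'=r,\ldots,K .
\]
Suppose the coin of $i$ is heads in an open favorable stage. Then $i$ is in the sample during that stage with nonnegative credit, and it remains there to the end of the epoch.

\begin{lemma}\label{lem:favorable}
A heavy feature has at least $\gamma K/4$ favorable stages.
\end{lemma}
\begin{proof}
Let $D_r=\sum_{v\le r}(z_i^{(v)}-\gamma/4)$ and $\underline D_r=\min_{r\le r'\le K}D_{r'}$. If stage $r$ is not favorable, then $\underline D_r=\underline D_{r-1}$. If it is favorable, then $\underline D_r-\underline D_{r-1}\le D_r-D_{r-1}\le1$. The number of favorable stages is therefore at least $\underline D_K-\underline D_0\ge D_K\ge\gamma K/4$.
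\end{proof}

So a heavy feature has at least $\gamma K/8$ open favorable stages. Which stages are favorable depends on later examples, and these may depend on the coins through the predictions. The noise limits this dependence.

\subsection{Analysis of the noise}

A randomized mechanism $\mathcal M$ acting on a table is $(\epsilon,\epsilon')$-\emph{differentially private} if
\[
\Pr[\mathcal M(X)\in O]\le e^{\epsilon}\Pr[\mathcal M(X')\in O]+\epsilon'
\]
for all sets $O$ and all tables $X,X'$ that differ in one row. We use two standard facts \cite[Theorems~3.23 and~3.20]{dr}.
\begin{itemize}
\item Suppose that each of a sequence of adaptively chosen queries $f$ changes by at most $1$ when one row changes. Then the answers of $\Test$, from a fresh threshold up to the first yes, are $(4/b,0)$-differentially private.
\item For every $\epsilon'>0$, an adaptive composition of $m$ mechanisms that are each $(\epsilon_0,0)$-differentially private is $(\epsilon,\epsilon')$-differentially private with
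\[
\epsilon=\epsilon_0\sqrt{2m\ln(1/\epsilon')}+m\epsilon_0(e^{\epsilon_0}-1).
\]
\end{itemize}

\begin{lemma}\label{lem:privacy}
Fix an epoch of the reference process and a signed feature $i$. With probability at most $4e^{-\Lambda}$, the epoch is completed, $i$ has at least $\gamma K/8$ open favorable stages, and its coin is tails in all of them.
\end{lemma}
\begin{proof}
Condition on everything before the epoch, other than its fresh threshold, and on the adversary's randomness. Toss all the coins of the epoch in advance, and arrange them in a table with one row per signed feature.

The answers given so far determine the examples, the weights $w$ and the open stages. Given these answers, membership of a feature in $S$ depends only on its own row. Each query therefore changes by at most $1$ when a row changes. The epoch uses at most $2K$ thresholds. With $\epsilon_0=1/(4\sqrt{K\Lambda})$ and $\epsilon'=e^{-\Lambda}$, the two facts show that its sequence of answers is $(1,e^{-\Lambda})$-differentially private.

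For each value $\xi$ of row $i$, let $O_\xi$ be the set of answer sequences for which the event in the lemma holds when the coins of $i$ are $\xi$. Replace row $i$ by a fixed row, and let $\Pi$ be the resulting sequence of answers. It is independent of $\xi$. The probability of the event is at most
\[
e\,\Expect_\xi\Pr[\Pi\in O_\xi]+e^{-\Lambda}
\le e\,(1-q)^{\gamma K/8}+e^{-\Lambda}\le4e^{-\Lambda}.
\]
\end{proof}

\subsection{The separable and inseparable cases}

There are at most $3T+1$ tests, $3T+2$ thresholds and $T+1$ stages. Each of the following events has probability at most $e^{-\Lambda}$.
\begin{itemize}
\item A given Laplace variable exceeds $\alpha/2\ge b\Lambda$ in absolute value.
\item Rounding $\theta$ changes the answer of a given test. (The density of $\nu$ is at most $1$.)
\item A given stage has more than $\alpha$ heads. (The mean is $2nq\le\alpha/6$, so the Chernoff bound gives $2^{-\alpha}$.)
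\end{itemize}
Add the events of Lemma~\ref{lem:privacy} for $2n$ features and at most $T$ epochs. The total probability is at most $25nTe^{-\Lambda}\le\beta$. Assume that none of these events occurs.

By Lemmas~\ref{lem:credit}--\ref{lem:privacy}, every heavy feature is added to $P$, and no member of $P$ is heavy. So each feature is heavy at most once per cycle. A completed cycle has $U=4K/\gamma$ updates. Over these updates, the sum of $yx_i$ for any signed feature is at most
\[
K+\frac{\gamma U}{2}=\frac34\,\gamma U .
\]
The same bound holds for the sum of $y\,u^Tx$ whenever $\|u\|_1\le1$.

In the separable case this is impossible, so the first cycle is never completed. In general, each completed cycle contributes at least $U/4$ to $L(u)$. The number of updates is thus at most $4L(u)+U$.

It remains to count the memory. An open stage begins with $|S|<C+\alpha$, so $|S|\le C+2\alpha$ at all times, and $|P|=O(\alpha/\gamma^3)$. Each stored index, credit, sum or threshold takes $O(\Lambda)$ bits. We have proved the following.

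\begin{theorem}\label{thm:upper}
The concealed sampling method uses
\[
O\left(\frac{\Lambda^{5/2}\sqrt K}{\gamma^3}+\frac{\Lambda^2n}{\gamma^4K}\right)
\]
bits of memory. Against any adversary, with probability at least $1-\beta$,
\[
M\le4L(u)+\frac{4K}{\gamma}\qquad\mbox{for all $u$ with }\|u\|_1\le1 .
\]
In particular, $O(n^{1/3}\gamma^{-4}\Lambda^3)$ bits suffice for
\[
M\le4L(u)+O\bigl(n^{2/3}\gamma^{-5/3}+\Lambda\gamma^{-3}\bigr).
\]
\end{theorem}

For the last statement take $K=\lceil(n/\gamma)^{2/3}\rceil+1500\Lambda/\gamma^2$. If this exceeds $T$, the bound is trivial. Smaller values of $K$ give about $n/s$ mistakes with about $s$ bits, for any $s$ between $n^{1/3}$ and $n$. This is the order of Shamir's lower bound for finding one biased feature \cite{shamir}.

\section{Lower bound on the memory}
\label{sec:lower}

The adversary hides a few relevant features in a pool of equally predictive ones. The pool is too large for the learner to store. The adversary detects which members of the pool the learner relies on and turns them into noise. Since the learner cannot tell relevant members from the others, enough relevant ones remain.

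Detection requires examples in which the pool is only weakly predictive. A second pool supplies the margin for those examples. It is shown less often and so is learned more slowly. When the learner starts to rely on it, the adversary attacks it with the help of a third pool, and so on. Each additional pool multiplies the length of the game by a fixed power of $n$.

\subsection{The adversary}

Fix $\delta\in(0,1/3)$. Let $n$ be large in terms of $\delta$, and let $h$ be an integer with $1\le h\le(\ln n)^{0.9}$. Set
\begin{gather*}
g=\lceil\ln n\rceil,\qquad s=\lfloor n^{1/3-\delta}\rfloor,\qquad Q=\lceil n^{2/3}\rceil,\qquad R=\lceil n^{\delta/2}\rceil,\\
T=QR^h,\qquad \Theta=g^2\sqrt Q,\qquad \ell=2^{14}(h+1)^2g,\\
m_j=4s\,g^{10(h-j+1)}\quad(1\le j\le h),\qquad m_{h+1}=\ell .
\end{gather*}
For large $n$ we have $\ell\le m_j\le n^{1/3-\delta/2}$ for every $j$.

\paragraph{Pools.}
There are $h+1$ \emph{levels}. Level $j$ owns $m_j$ \emph{cells} of $\lfloor n/((h+1)m_j)\rfloor$ coordinates each, and all cells are disjoint. In each cell $a$, one \emph{marked} coordinate $p_a$ is chosen uniformly and independently, once and for all.

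For $j\le h$, the rounds are divided into consecutive \emph{phases} of level $j$, each of length $QR^j$. At the start of such a phase, the adversary draws a uniformly random set $W_j$ of $m_j/2$ cells of that level. It sets the \emph{active set} $A_j$ to $W_j$ and resets the tallies of the level, defined below, to zero. All cells of level $h+1$ are always active.

\paragraph{Examples.}
In each round $y$ is a fresh uniform sign. To \emph{show level $j$ at strength $\lambda$}, the adversary draws an independent sign $\zeta_a$ of mean $\lambda$ for each $a\in A_j$. It then draws $x_{p_a}$ as an independent sign of mean $y\zeta_a/2$. All coordinates not set in this way are independent uniform signs. Showing a level at strength $0$ gives the same distribution of $(x,y)$ as not showing it.

The type of each round is drawn independently. For each $j\le h$ and each $j'\in\{j-1,j+1\}$ with $j'\ge1$, the round is a \emph{$(j,j')$-probe} with probability $R^{-j}$. Such a probe shows level $j'$ at strength $1/2$ and level $j$ at a strength $\lambda$ drawn uniformly from $[0,1/2]$. With the remaining probability, which is at least $1-4/R$, the round is \emph{plain} and shows only level $1$, at strength $1/2$.

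\paragraph{Accusations.}
After a $(j,j')$-probe, the adversary adds
\begin{equation}\label{eqn:tally}
\hat y\,y\,\frac{\zeta_a-\lambda}{1-\lambda^2}
\end{equation}
to a tally $\tau_{a,j'}$, for each $a\in A_j$. Each increment is first rounded, independently, to an adjacent integer in a way that preserves its mean. It lies in $[-2,2]$.

A cell is \emph{accused} when one of its tallies exceeds $\Theta$ in absolute value. Newly accused cells are removed from $A_j$, unless this would leave fewer than $m_j/4$ active cells. In that case no cell is removed and the level \emph{stalls}: its active set and tallies stay frozen until its phase ends. Thus $|A_j|\ge m_j/4$ and $|\tau_{a,j'}|\le\Theta+2$ at all times.

\medskip

This adversary does not depend on the learner. By fixing the learner's coins, we may therefore assume that the learner is deterministic, with rules that may depend on $t$. We first study the \emph{reduced process}, in which the marked coordinates of level $h+1$ are always left uniform.

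\subsection{Few cells are accused}

The following lemma is a form of Shamir's argument \cite{shamir}.

\begin{lemma}\label{lem:info}
Consider a process whose rounds have the following form. Side variables are drawn, including a number $\mu\in\{0,\pm1/2\}$. Given these and the past, $x$ has independent coordinates, and those in a fixed set $I$ are uniform signs. An output $o$ with at most $2^{s+1}$ values is then computed, and $x$ is discarded. Let $\mathcal P$ be the law of all side variables and outputs. Let $\mathcal P^i$ be their law when $x_i$ is given mean $\mu$ in every round. Then
\[
\sum_{i\in I}\KL(\mathcal P\,\|\,\mathcal P^i)\le(s+1)\,\Expect_{\mathcal P}\bigl[\mbox{number of rounds with }\mu\ne0\bigr].
\]
\end{lemma}
\begin{proof}
Condition on the past and on the side variables of one round. Let $b_i(o)=\Expect[x_i\mid o]$ under $\mathcal P$. Changing the mean of $x_i$ multiplies the probability of $o$ by $1+\mu b_i(o)$. We have $\Expect\,b_i=0$ and $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$. The round therefore contributes at most $\mu^2\,\Expect\,b_i^2$ to the divergence.

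By Pinsker's inequality, $\Expect\,b_i^2\le2\,\mathrm I(x_i;o)$. By independence of the coordinates, $\sum_i\mathrm I(x_i;o)\le\mathrm H(o)\le(s+1)\ln2$. The chain rule over rounds completes the proof.
\end{proof}

We always take $o$ to be the prediction together with the learner's next state. The side variables are all the adversary's random choices other than $x$. The lemma applies because the tallies depend on $x$ only through the prediction.

\begin{lemma}\label{lem:stall}
In the reduced process, each phase of each level $j\le h$ stalls with probability $O(g^{-4})$.
\end{lemma}
\begin{proof}
Write $m=m_j$ and $W=W_j$. Let $a$ be a uniformly random cell of $W$. A stall requires more than half of $W$ to be accused. By Markov's inequality, it suffices to show that $a$ is accused with probability $O(g^{-4})$.

\emph{Step 1: little is known about $p_a$ when the phase starts.}
Let $V$ consist of the learner's state and the active sets, tallies and stall flags of levels $j+1,\ldots,h$, just before the phase. Levels $1,\ldots,j$ are all reset at this moment. Each tally takes $O(g)$ bits, so
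\[
\mathrm H(V)\le s+O(g)\sum_{j<j'\le h}m_{j'}\le m\,g^{-8}.
\]
Let $p^-$ list the marked coordinates of the other levels. The law of the phase is determined by the configuration
\[
\omega=(V,\,p^-,\,W,\,(p_c)_{c\in W}).
\]
The marked coordinates of the level-$j$ cells outside $W$ play no part in it.

Let $f(r)$ be the average of $\mathrm I(p_c;V\mid p^-,p_J)$ over sets $J$ of $r$ cells of level $j$ and cells $c\notin J$ of that level. Since the marked coordinates are independent, this information equals $\mathrm I(p_c;V,p^-,p_J)$. Hence $f$ is nondecreasing. The chain rule gives $\sum_{r=0}^{m-1}f(r)\le\mathrm H(V)$, and so $f(m/2-1)\le2g^{-8}$.

Obtain $\omega'$ from $\omega$ by redrawing $p_a$ uniformly in its cell. The pair $(W,a)$ is independent of $V$ and the marked coordinates. Pinsker's inequality therefore gives
\begin{equation}\label{eqn:resample}
d_{\mathrm{TV}}\bigl((\omega,a),(\omega',a)\bigr)\le\sqrt{f(m/2-1)/2}\le g^{-4}.
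\end{equation}

\emph{Step 2: one more predictive coordinate would go unnoticed.}
Add a \emph{ghost} to level $j$. Whenever the level is shown, the ghost draws its own sign $\zeta$ at the same strength. It keeps tallies by the same rule as an active cell, but it is never removed and its tallies affect nothing.

For a fixed configuration $\omega$, let $\mathcal P_\omega$ be the law of the phase when the ghost's signs are not used in the examples. Under this law $\zeta$ is independent of $\hat yy$, given $\lambda$ and the past. Each of the ghost's at most two tallies is then a martingale. It has $Q$ increments or fewer in expectation, each bounded by $2$. By Kolmogorov's inequality,
\begin{equation}\label{eqn:ghost}
\mathcal P_\omega\bigl[\mbox{a ghost tally exceeds $\Theta$ in absolute value}\bigr]\le\frac{8Q}{\Theta^2}=8g^{-4}.
\end{equation}

For an unmarked coordinate $i$ in a cell of $W$, let $\mathcal P^i_\omega$ be the law in which $x_i$ has mean $y\zeta/2$ whenever level $j$ is shown. There are at least $n/(4(h+1))$ such coordinates.

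The expected number of rounds of the phase that show level $j$ is at most $4QR$. For $j=1$ this is clear from the length of the phase. For $j>1$, the probes $(j-1,j)$, $(j,j\pm1)$ and $(j+1,j)$ contribute at most $QR$, $2Q$ and $Q/R$. By Lemma~\ref{lem:info}, the average of $\KL(\mathcal P_\omega\|\mathcal P_\omega^i)$ over $i$ is
\[
O(sQRh/n)=O(h\,n^{-\delta/2}).
\]

Let $D(\omega,a)\in[0,1]$ be the average of $d_{\mathrm{TV}}(\mathcal P_\omega,\mathcal P_\omega^i)$ over the unmarked coordinates $i$ of cell $a$. Pinsker's and Jensen's inequalities give $\Expect\,D(\omega,a)\le g^{-4}$ for large $n$. Together with (\ref{eqn:resample}), this yields
\begin{equation}\label{eqn:D}
\Expect\,D(\omega',a)\le2g^{-4}.
\end{equation}

\emph{Step 3: symmetry.}
Run $\mathcal P^i_{\omega'}$ with $i$ uniform among the unmarked coordinates of cell $a$. Now $(p_a,i)$ is a uniform pair of distinct coordinates of the cell, independent of the rest of the configuration. Up to and including the first round in which a tally of $a$ or of the ghost crosses the threshold, the process is invariant in law under exchanging the two. Hence the probability that $a$ is accused is at most twice the probability that the ghost crosses. By (\ref{eqn:ghost}) and (\ref{eqn:D}), it is at most $20g^{-4}$.

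Returning to $\mathcal P_{\omega'}$ adds at most $2g^{-4}$, by (\ref{eqn:D}). Returning to $\mathcal P_\omega$ adds at most $g^{-4}$, by (\ref{eqn:resample}).
\end{proof}

\subsection{The learner has no advantage}

Condition on everything before the example of round $t$ is drawn, including the current active sets. For a set $J$ of levels, let $G_t(J)$ be the expectation of $\hat y_ty_t$ if exactly the levels in $J$ were shown, each at strength $1/2$. In the reduced process, level $h+1$ has no effect on $G_t$. Also $G_t(\emptyset)=0$.

Fix a probe type $(j,j')$, and let $\phi(\lambda)$ be the conditional expectation of $\hat y_ty_t$ in such a probe at strength $\lambda$. The sign $\zeta_a$ has probability $(1+\lambda\zeta_a)/2$, whose logarithmic derivative is $(\zeta_a-\lambda)/(1-\lambda^2)$. So the sum of (\ref{eqn:tally}) over $a\in A_j$ has expectation $\phi'(\lambda)$. Averaging over $\lambda$ gives $2\Delta_t$, where
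\[
\Delta_t=\phi(1/2)-\phi(0)=G_t(\{j,j'\})-G_t(\{j'\}).
\]
At the end of a phase of level $j$, we therefore have
\[
\Expect\sum_a\tau_{a,j'}=2R^{-j}\sum_{t}\Expect\bigl[\Delta_t\cdot\mathbf 1\{\mbox{level $j$ has not stalled before round $t$}\}\bigr],
\]
where $t$ runs over the $QR^j$ rounds of the phase. The left side is at most $m_j(\Theta+2)$ in absolute value. Since $|\Delta_t|\le2$, Lemma~\ref{lem:stall} implies
\begin{equation}\label{eqn:gap}
\Bigl|\frac1{QR^j}\sum_t\Expect\,\Delta_t\Bigr|\le\frac{m_j(\Theta+2)}{2Q}+O(g^{-4})=O(g^{-4}).
\end{equation}
Here we used $m_j\le n^{1/3-\delta/2}$. By averaging over phases, the same bound holds for the average over all $T$ rounds.

Now consider the chain of sets
\[
\{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \ldots,\ \{h-1,h\},\ \{h\},\ \emptyset .
\]
Each consecutive pair is compared by one probe type, and the last pair by the type $(h,h+1)$. Adding the bounds (\ref{eqn:gap}) shows that the average of $\Expect\,G_t(\{1\})$ is $O(hg^{-4})$ in absolute value. A round is plain with probability at least $1-4/R$. In the reduced process, then,
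\begin{equation}\label{eqn:half}
\frac{\Expect\,M}{T}=\frac12-\frac1{2T}\sum_{t=1}^T\Expect[\hat y_ty_t]\ge\frac12-o(1).
\end{equation}

We now restore level $h+1$, one cell at a time. This level is shown only in $(h,h+1)$-probes, of which there are $Q$ in expectation in the entire game. Before a cell is restored, its marked coordinate is independent of the process. Condition on the other marked coordinates, and apply Lemma~\ref{lem:info} with $I$ equal to that cell. Restoring the cell changes the law of the labels and predictions by $O(\sqrt{sQh\ell/n})$ in total variation. The total over $\ell$ cells is
\[
O\bigl(\ell\sqrt{h\ell\,n^{-\delta}}\bigr)=o(1).
\]
Thus (\ref{eqn:half}) also holds for the full process.

\subsection{The data are separable}

Independently of the process, choose a uniformly random set of $\ell$ cells from each level $j\le h$, and take all $\ell$ cells of level $h+1$. Let $u$ be the majority of their $k=(h+1)\ell$ marked coordinates.

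Every round shows some level at strength $1/2$, and at least a quarter of the cells of that level are active. By Hoeffding's inequality for sampling without replacement, at least $\ell/8$ of its chosen cells are active, except with probability $e^{-\ell/32}$.

Condition on such a choice, on the past, and on the type, strength and label of the round. The $k$ variables $yx_i$ in the support of $u$ are independent signs with nonnegative means. At least $\ell/8$ of them have mean $1/4$. By Hoeffding's inequality, their sum is less than $\ell/64$ with probability at most
\[
\exp\Bigl(-\frac{(\ell/64)^2}{2k}\Bigr)=e^{-2(h+1)g}\le n^{-2(h+1)} .
\]
Since $T\le n^{h+1}$, with probability $1-o(1)$ every round satisfies
\[
y_t\,u^Tx_t\ge\frac1{64(h+1)} .
\]
The final adversary draws $u$ at the start. If an example ever violates this inequality, it presents $x=y\,(1,\ldots,1)$ in that round and all later ones. The data are now always separable, and $\Expect\,M/T$ changes by $o(1)$.

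Given $\gamma\le1/256$, take $h=\lfloor1/(64\gamma)\rfloor-1\ge1/(128\gamma)$. Then $T\ge R^h\ge n^{\delta/(256\gamma)}$, and we obtain the following.

\begin{theorem}\label{thm:lower}
Fix $\delta\in(0,1/3)$. Let $n$ be sufficiently large and $(\ln n)^{-0.9}\le\gamma\le1/256$. There are a horizon $T$ with
\[
n^{\delta/(256\gamma)}\le T\le n^{1/\gamma}
\]
and an adversary that sees only the learner's predictions, with the following properties. Its examples lie in $\{+1,-1\}^n$ and are always separated with margin $\gamma$ by a majority of $O(\gamma^{-3}\log n)$ features, chosen before the first round. Every randomized learner with at most $n^{1/3-\delta}$ bits of memory has
\[
\Expect\,M\ge\Bigl(\frac12-o(1)\Bigr)T
\]
against it, where $o(1)$ depends only on $n$ and $\delta$.
\end{theorem}

Because we fixed the learner's coins, the theorem holds even if the learner has free access to a secret random string of any length. Taking $\gamma$ to be a small constant and comparing with Theorem~\ref{thm:upper} identifies the threshold.

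\begin{corollary}
Consider learners that are given $n$, $\gamma$ and $T$, and use $n^{c}\cdot\mathrm{poly}(1/\gamma,\log(nT))$ bits. If $c\ge1/3$, some such learner makes $\mathrm{poly}(n,1/\gamma,\log T)$ expected mistakes on all data separable with margin $\gamma$. If $c<1/3$, none does, even when the target is a majority of $O(\gamma^{-3}\log n)$ features.
\end{corollary}

\subsection{Deterministic learners}

A deterministic learner has nothing to conceal, and a short argument shows that it needs almost all the memory that Winnow uses.

\begin{theorem}\label{thm:det}
Let $n$ be sufficiently large, $s,k\le n/(300\log_2n)$ and $T<e^{k/32}$. For every deterministic learner with $s$ bits there are $T$ examples, separated with margin $1/2$ by a majority of $k$ features, on which every prediction is wrong.
\end{theorem}
\begin{proof}
Form $m=\lfloor n/\lceil2\log_2n\rceil\rfloor$ disjoint cells of size $\lceil2\log_2n\rceil$. Then $s,k\le m/100$. Mark an independent uniform coordinate $p_a$ in each cell.

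Fix a state and a round. Choose $y$ so that the learner predicts $-y$ on a set $X$ containing at least half of $\{+1,-1\}^n$. Define
\[
\Phi(p)=\min_{x\in X}\bigl|\{a:x_{p_a}\ne y\}\bigr| .
\]
We can generate $p$ by drawing a uniform $x$ and choosing in each cell a uniform coordinate with $x_i=y$, or a uniform coordinate if there is none. By symmetry this gives the right distribution. It shows that $\Pr[\Phi=0]\ge1/2-1/n\ge1/4$.

Changing one $p_a$ changes $\Phi$ by at most $1$. McDiarmid's inequality gives first $\Expect\,\Phi\le\sqrt m$, and then $\Pr[\Phi>m/8]\le e^{-m/50}$ for large $m$. Since $2^sT<e^{m/50}$, some $p$ has $\Phi\le m/8$ for all states and rounds.

For this $p$, in every round we can present a misclassified example on which the average of $yx_{p_a}$ is at least $3/4$. Fix the resulting sequence and choose $k$ cells at random. By Hoeffding's inequality, their majority has margin below $1/2$ in a given round with probability at most $e^{-k/32}$. So some choice works for all $T$ rounds.
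\end{proof}

\section{Conclusion and Discussions}

A sparse classifier with a large margin has a very short description, but an online learner facing reactive data cannot be equally small. We showed that $n^{1/3\pm o(1)}$ bits are necessary and sufficient for a polynomial mistake bound, and that the threshold rises to $n^{1-o(1)}$ without randomization. Above the threshold, a concealed sample of features can replace the dense sum kept by dual averaging, and the mistakes are still controlled by the hinge loss of the best predictor in the $\ell_1$ ball.

Some questions remain open. We have not found the right power of $1/\gamma$ in the memory bound, or in the exponent of the lower bound. The memory in Theorem~\ref{thm:upper} grows with $\log T$, and we do not know whether the threshold changes for unbounded horizons. Finally, Theorem~\ref{thm:lower} uses dense examples and an adversary that reacts to the predictions. It makes no claim about sequences fixed in advance.

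\end{document}
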